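\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pto}{\overset{P}{\to}}
\newcommand{\se}{\widehat{\mathrm{se}}}

\begin{document}

\title[Condensation in Negative Binomial plug-in estimators]{Condensation in Negative Binomial plug-in estimators of marginal effects in RCTs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In randomized clinical trials (RCTs), plug-in estimators based on canonical generalized linear models are valued for being consistent under misspecification. \citet{HLS} extend this guarantee to Negative Binomial regression as part of their proposal for prognostic score adjustment. The inverse of the canonical Negative Binomial link, however, has a pole. We ask what the estimator converges to when the best-fitting model touches this pole, and we find a phase transition of Bose--Einstein type. The limiting model can reproduce a mean count only up to a capacity $\Gamma$. Under a smoothness condition, and for any fixed number of covariates, the fit places the excess on a bounded number of participants. The estimate of the mean $\Psi_a$ of an arm with allocation probability $\pi_a$ then converges to $\Psi_a-(1-\pi_a)(\Psi_a-\Gamma)_+$. Above capacity the usual standard error does not shrink, whereas its cross-fitted version does. As a result, power against a fixed effect can tend to zero and the type I error rate can tend to one, even with bounded data. Adjusting only for the true prognostic score always produces condensation if that score is unbounded and treatment multiplies the event rate by a constant other than one. With normal covariates the estimator is consistent, but only at rate $(\log n)^{-1/2}$, and we find the constant. A small change to the link restores valid inference.
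\end{abstract}

\maketitle

\section{Introduction}

Many randomized clinical trials (RCTs) have a count as their primary endpoint, such as the number of exacerbations or hypoglycaemic episodes. Adjusting for baseline covariates can make these trials more precise. A standard approach is to fit a generalized linear model (GLM), predict each participant's outcome under both treatments, and average the predictions. \citet{RvdL} showed that for several families with canonical link this plug-in estimator is consistent and asymptotically normal even if the model is wrong. They placed additional restrictions on the Gamma and Inverse Normal families. The conclusion is often stated for canonical GLMs in general, for example by \citet{Bartlett}, and \citet{GB} give a design-based theory under stability conditions on the fit. Later work has examined loss of precision under misspecification \citep{CF}, small samples \citep{Lee}, and bias from many covariates \citep{Alene,Zhao}.

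\citet{Schuler} proposed adjusting for a prognostic score learned from historical controls, and \citet{HLS} carried this proposal over to GLMs. To cover overdispersed counts, they argue in their Appendix A that the guarantee of \citet{RvdL} also holds for Negative Binomial regression with its canonical link. The argument needs the influence function to be Lipschitz in the coefficients, and a bounded parameter space is offered as a sufficient condition. But the inverse link has a pole at a finite value of the linear predictor. Range restrictions of this kind are known to complicate model fitting \citep{Hilbe,Asimit}. Their effect on the plug-in estimator is less clear. The maximum likelihood estimate (MLE) avoids the pole at every observation, and it solves exactly the score equations from which robustness is usually derived. What, then, does the estimator converge to if the best population fit touches the pole?

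The inverse link is the occupation function of an ideal Bose gas, which suggests that the excess should collect in a few observations. Related effects are known elsewhere. Maximum entropy problems can have solutions with a singular part \citep{BL}, and weighted network ensembles can condense \citep{ZG}. The closest statistical work concerns misspecified empirical likelihood. \citet{Schennach} showed that it can lose $\sqrt n$-consistency when the moment functions are unbounded. For a scalar constraint with unbounded errors, \citet{GC} showed that the most extreme observation receives an anomalously large, though vanishing, weight. These results describe the weights of the observations being fitted. A plug-in estimator also evaluates the fit for one arm at the covariates of the \emph{other} arm. Nothing in the likelihood keeps those points away from the pole, and controlling them is the main difficulty.

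In this paper, we determine the limit of the estimator and of its standard errors, and show that the guarantee fails without a further hypothesis. To our knowledge this failure has not been described before. We first introduce the setting. We then identify the capacity of the working model, derive the bias, and draw the consequences for power and type I error. Next we show that a perfect prognostic score can itself cause the problem, treat normal covariates, and give a repair. We close with an example in which all variables are bounded. Proofs of the theorems are in the appendices.

\section{Setting and notation}

We observe $n$ independent copies of $(W,A,Y)$, where $W$ contains the baseline covariates and $Y\ge0$ is a count. Treatment $A\in\{0,1\}$ is independent of $W$, with $P(A=a)=\pi_a\in(0,1)$, and arm $a$ has $n_a$ participants. Let $\mu(W,a)=\E[Y\mid W,A=a]$ and $\Psi_a=\E[\mu(W,a)]$. The marginal effect is $\Psi=r(\Psi_1,\Psi_0)$, where $r$ is continuously differentiable on $(0,\infty)^2$, and $r_a'$ denotes its derivative with respect to $\Psi_a$. The main examples are the rate difference and the rate ratio.

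The analysis adjusts for a prespecified vector $X=X(W)\in\R^q$. One coordinate may be a prognostic score on the link scale, which we treat as a fixed function by conditioning on the historical data.

\begin{assumption}\label{a:basic}
$\E[|X|^2+Y^2]<\infty$, the covariance matrix of $X$ is nonsingular, and $\mu(W,a)>0$ almost surely for both $a$.
\end{assumption}

For a fixed dispersion parameter $k>0$, the canonical link is $g(\mu)=\log\{\mu/(k+\mu)\}$. It is negative, so we work with minus the linear predictor and write the working model for the mean as $h(u_\theta(X,A))$, where
\[
u_\theta(x,a)=\alpha_a+\gamma^\top x,\qquad \theta=(\alpha_0,\alpha_1,\gamma),\qquad h(u)=\frac{k}{e^u-1},
\]
and $h(0)=\infty$. Up to a term free of $u$, the log-likelihood is
\[
\ell(y,u)=-yu+k\log(1-e^{-u})\quad (u>0),\qquad \ell(y,u)=-\infty\quad(u\le0).
\]
Let $\hat\theta$ be the MLE and put $\hat u_{ai}=u_{\hat\theta}(X_i,a)$ and $\hat\mu_{ai}=h(\hat u_{ai})$. Since $\partial_u\ell=h(u)-y$, the score equations are
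\begin{equation}\label{eq:score}
\sum_{i:A_i=a}(Y_i-\hat\mu_{ai})=0\quad(a=0,1),\qquad \sum_{i=1}^nX_i(Y_i-\hat\mu_{A_ii})=0 .
\end{equation}
Following \citet{HLS}, the plug-in estimator and its standard error are
\begin{gather*}
\hat\Psi_a=\frac1n\sum_{i=1}^n\hat\mu_{ai},\qquad \hat\Psi=r(\hat\Psi_1,\hat\Psi_0),\qquad
\se^2=\frac1{n^2}\sum_{i=1}^n\Big(\sum_{a}r_a'(\hat\Psi_1,\hat\Psi_0)\hat\phi_{ai}\Big)^2,\\
\hat\phi_{ai}=\frac{1\{A_i=a\}}{\pi_a}(Y_i-\hat\mu_{ai})+\hat\mu_{ai}-\hat\Psi_a .
\end{gather*}
They recommend a cross-fitted version $\se_{\rm cv}$. For this, each arm is split at random into a fixed number (at least two) of nearly equal folds. In $\hat\phi_{ai}$, the prediction $\hat\mu_{ai}$ is replaced by the one from the fit that omits the fold of $i$. The point estimate is unchanged.

Our finer results need some of the covariates to be smoothly distributed. Write $X=(S,V)$ with $S\in\R^d$, $d\ge1$, and correspondingly $\gamma=(\gamma_S,\gamma_V)$. The block $V$ may be discrete or absent. Let $Q_{a,w}$ be the law of $(S+w,V,Y)$ given $A=a$, and let $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$.

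\begin{assumption}\label{a:smooth}
There are $\Lambda<\infty$ and $\nu>1$ such that $H(Q_{a,w},Q_{a,0})\le\Lambda|w|^{\nu/2}$ for all $w\in\R^d$ and both $a$.
\end{assumption}

This holds with $\nu=2$ if the Fisher information for shifts of $S$ is finite, meaning that the square root of the joint density has a square-integrable weak gradient in $s$ on all of $\R^d$. The support may be bounded or unbounded and of any shape.

\section{Estimating marginal effects with a Negative Binomial working model}

The usual proof of robustness passes to the limit in \eqref{eq:score} and concludes that the limiting fit has mean $\Psi_a$. Our first result says exactly when this is correct.

\begin{theorem}\label{thm:capacity}
Under Assumption \ref{a:basic}, $L(\theta)=\E[\ell(Y,u_\theta(X,A))]$ has a unique maximizer $\theta^*$. The MLE exists and is unique with probability tending to one, and $\hat\theta\pto\theta^*$. Let $\mu^*(X,a)=h(u_{\theta^*}(X,a))$ and $\xi=\gamma^{*\top}X$. The essential infimum $\xi_{\min}$ of $\xi$ is finite, and
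\[
\E[\mu^*(X,a)]=\min(\Psi_a,\Gamma),\qquad\text{where}\quad \Gamma=\E[h(\xi-\xi_{\min})]\in(0,\infty].
\]
Moreover, with $c_a=(\Psi_a-\Gamma)_+$, we have for every $M>0$
\begin{equation}\label{eq:escape}
\frac1{n_a}\sum_{i:A_i=a}(\hat\mu_{ai}-M)_+\pto c_a+\E[(\mu^*(X,a)-M)_+].
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:capacity}. We call $\Gamma$ the \emph{capacity}. It is the largest mean that can be reached with slope $\gamma^*$ before part of the population crosses the pole. It is finite exactly when $\E[1/(\xi-\xi_{\min})]<\infty$, that is, when the participants with the highest predicted rates are sufficiently rare. We say that arm $a$ is \emph{condensed} if $c_a>0$. By \eqref{eq:escape}, an amount $c_a$ of its mean is then carried by fitted values that exceed every fixed bound.

Theorem \ref{thm:capacity} does not determine the limit of $\hat\Psi_a$. If the excess were spread over many participants with counterparts in the other arm, the estimator could still be consistent. If a participant from the other arm came too close to the pole, it might have no constant limit. Our main result excludes both possibilities.

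\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{a:basic} and \ref{a:smooth} hold and that $\gamma_S^*\ne0$. There is an integer $K$ depending only on $q$ and $\nu$, with $K=1$ if $q=1$, for which the following hold.
\begin{enumerate}
\item[(i)] With probability tending to one, arm $a$ contains a set $B_a$ of at most $K$ participants, and these sets satisfy $n_a^{-1}\sum_{i\in B_a}\hat\mu_{ai}\pto c_a$.
\item[(ii)] $\hat\Psi_a\pto\Psi_a^\infty:=\Psi_a-(1-\pi_a)c_a$.
\item[(iii)] With $s_\infty^2=\sum_a r_a'(\Psi_1^\infty,\Psi_0^\infty)^2(1-\pi_a)^2c_a^2$,
\[
s_\infty^2/K-o_P(1)\le\se^2\le s_\infty^2+o_P(1).
\]
\item[(iv)] $\se_{\rm cv}\pto0$.
\end{enumerate}
\end{theorem}

The proof and supporting lemmas are in Appendix \ref{app:main}. The condition $\gamma_S^*\neq0$ is automatic if an arm is condensed and $V$ is absent or takes finitely many values. Otherwise $\xi$ would have an atom at $\xi_{\min}$, giving $\Gamma=\infty$.

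The factor $1-\pi_a$ has a simple reading. The score equation forces about $n\pi_ac_a$ fitted events onto a few participants in arm $a$. For consistency the other arm would have to contribute a matching $n(1-\pi_a)c_a$ predicted events, and it contributes only $o_P(n)$ of them. Some counterfactual predictions may fall beyond the pole and be negative, but they are not the source of the bias. The proof applies unchanged if they are set to zero.

\subsection{Power and type I error}

The standard error $\se$ sees the participants in $B_a$ and stays of the same order as the bias. Cross-fitting hides them, so the resulting interval contracts around $r(\Psi_1^\infty,\Psi_0^\infty)$ rather than $\Psi$.

\begin{corollary}\label{cor:tests}
Under the conditions of Theorem \ref{thm:main}, suppose that both arms are condensed. Consider two-sided Wald tests of $\Psi=\Psi_1-\Psi_0=0$ at level $0.05$.
\begin{enumerate}
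\item[(i)] If $\pi_1=1/2$, then $\hat\Psi\pto\Psi/2$. If also $q=1$, the power of the test based on $\se$ tends to zero, whatever the value of $\Psi$.
\item[(ii)] If $\pi_1\ne1/2$ and $\Psi=0$, the type I error rate of the test based on $\se_{\rm cv}$ tends to one.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $\Psi_a^\infty=\Gamma+\pi_ac_a$ and $\Psi=c_1-c_0$, so $\hat\Psi\pto\pi_1c_1-\pi_0c_0$. In (i) with $q=1$, the statistic $\hat\Psi/\se$ converges in probability to $(c_1-c_0)/(c_0^2+c_1^2)^{1/2}\in(-1,1)$. In (ii), $\hat\Psi\pto(\pi_1-\pi_0)c_0\ne0$ while $\se_{\rm cv}\pto0$.
\end{proof}

\section{Adjusting for a prognostic score}

\subsection{The true prognostic score}

One might hope that a good prognostic score prevents condensation. \citet{HLS} establish efficiency when the score converges to $\rho(W)=\mu(W,0)$ and treatment is additive on the link scale. In that case the limiting model is correct and $c_0=c_1=0$. For counts, however, the customary model of a homogeneous effect is a constant rate ratio, and this is not additive on the canonical scale.

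\begin{theorem}\label{thm:oracle}
Let the only covariate be the true score on the link scale, $X=-g(\rho(W))$, and let Assumption \ref{a:basic} hold. Suppose that $\rho=\rho(W)$ is not essentially bounded and that $\mu(W,1)=\lambda(\rho)\rho$, where $\lambda$ is nondecreasing and $P(\lambda(\rho)\neq1)>0$. Then at least one arm is condensed.
\end{theorem}

The proof is in Appendix \ref{app:score}. The theorem covers every constant rate ratio other than one, for every $k$ and every allocation. Without a treatment effect, the true score puts the model exactly at capacity, so an arbitrarily small effect is enough to exceed it.

For example, let $Y$ be conditionally Poisson, let $\log\rho(W)$ be nondegenerate normal, and let $\lambda\ne1$ be constant. Since $(\log h)'=-(1+h/k)$, the joint density of $(X,Y)$ in each arm tends to zero as $x\downarrow0$, and its logarithmic derivative in $x$ is bounded by a polynomial in $\rho$, $|\log\rho|$ and $Y$. Hence both assumptions hold. By Theorem \ref{thm:main}(ii), in a 1:1 trial the estimated rate difference and rate ratio both converge to values strictly closer to no effect than the truth.

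\subsection{Normal covariates}

If a covariate is unbounded in both directions, any nonzero slope sends part of the population across the pole. For normal covariates this forces $\gamma^*=0$, so that $\Gamma=\infty$ and Theorem \ref{thm:main} does not apply. The association between $X$ and $Y$ must then be reproduced by the most extreme participants alone.

\begin{theorem}\label{thm:normal}
Suppose that Assumptions \ref{a:basic} and \ref{a:smooth} hold, where $X=S$ is normal with covariance matrix $\Sigma$. Let $b=\mathrm{Cov}(X,Y)\ne0$ and $\Psi_0>\Psi_1$. Then
\[
\sqrt{2\log n}\,(\hat\Psi_0-\Psi_0)\pto-\frac{\pi_1}{\pi_0}\,(b^\top\Sigma^{-1}b)^{1/2},\qquad \hat\Psi_1-\Psi_1=O_P(n^{-1/2}).
\]
\end{theorem}

The proof is in Appendix \ref{app:score}, and the case $\Psi_1>\Psi_0$ follows by relabelling. The theorem applies, for instance, to Poisson log-linear data with normal covariates. The factor $\sqrt{2\log n}$ has the same origin as in the empirical likelihood weights of \citet{GC}.

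\subsection{Practical implementation}

Condensation is easy to recognize in large samples. Under Theorem \ref{thm:main}, a condensed arm has a fitted value of order $n$, while the largest observed count is $o_P(\sqrt n)$.

It can also be prevented at the design stage. We borrow the device behind the pseudo-logarithm of \citet{Owen}. Prespecify a large rate $M$, let $u_0=h^{-1}(M)$, and continue the inverse link along its tangent:
\[
\tilde h(u)=h(u)\quad(u\ge u_0),\qquad \tilde h(u)=M+h'(u_0)(u-u_0)\quad(u<u_0).
\]
Then use $\tilde h$ in place of $h$ in \eqref{eq:score}, in the plug-in estimator and in $\se$. Nothing changes if all the original predictions lie in $(0,M]$. Once the pole is removed, the standard argument applies.

\begin{theorem}\label{thm:repair}
Under Assumption \ref{a:basic}, the modified estimator is asymptotically linear for $\Psi$, and $n\,\se^2$ is consistent for its asymptotic variance. If $\mu(W,a)=h(u_\theta(X,a))\le M$ almost surely for some $\theta$ and both $a$, it is efficient.
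\end{theorem}

\section{Worked example}

We now show that compactness does not help. Let $k=1$, let $X\sim\mathrm{Beta}(3,3)$, and let
\[
Y\mid X,A=a\ \sim\ \mathrm{Binomial}\big(N_a,(1-X)^4\big).
\]
Adjusting for $X$ is the same as adjusting, on the link scale, for the bounded score $h(1+X)$. This score is miscalibrated but ranks the participants perfectly. For each of the finitely many $y$, the square root of the joint density is a compactly supported Lipschitz function of $x\in\R$, so both assumptions hold. Beta integrals give
\[
\Psi_a=\tfrac{5}{42}N_a,\qquad \E[XY]=\tfrac3{10}\E[Y],\qquad \E[1/X]=\tfrac52 .
\]

Let $\gamma_0>0$ be the unique solution of $\E[Xh(\gamma_0X)]=\E[XY]$. From $1/u-1/2\le h(u)\le1/u$ we get $1/\gamma_0\le\frac3{10}\E[Y]+\frac14$, and therefore
\[
\E[h(\gamma_0X)]\le\tfrac34\E[Y]+\tfrac58 .
\]
In the two scenarios of Table \ref{tab:ex} this bound equals $4.0625$ and $4.375$, which is below $\min_a\Psi_a$ in each case. Any $\theta$ with $L(\theta)>-\infty$ has $\alpha_0,\alpha_1\ge0$, so concavity gives
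\[
L(\theta)-L(0,0,\gamma_0)\le\sum_a\pi_a\alpha_a\big(\E[h(\gamma_0X)]-\Psi_a\big)\le0 .
\]
Thus $\theta^*=(0,0,\gamma_0)$, the capacity is $\Gamma=\E[h(\gamma_0X)]$, and both arms are condensed. Table \ref{tab:ex} lists the limits given by Theorem \ref{thm:main}. They are evaluated from the series $h(u)=1/u-1/2+u/12-u^3/720+\cdots$ and are not simulation results. In the second scenario treatment has no effect on the distribution of the data.

\begin{table}[ht]
\centering
\caption{Large-sample limits for the rate difference in the bounded example.}\label{tab:ex}
\begin{tabular}{lcc}
\toprule
 & Effective treatment & No effect\\
\midrule
$\pi_1$ & $1/2$ & $2/3$\\
$(N_0,N_1)$ & $(42,35)$ & $(42,42)$\\
$(\Psi_0,\Psi_1)$ & $(5,\,4.17)$ & $(5,\,5)$\\
Capacity $\Gamma$ & $3.55$ & $3.86$\\
True effect $\Psi$ & $-0.83$ & $0$\\
Limit of $\hat\Psi$ & $-0.42$ & $0.38$\\
Limit of $\se$ & $0.79$ & $0.85$\\
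Limiting rejection rate using $\se$ & $0$ & $0$\\
Limiting rejection rate using $\se_{\rm cv}$ & $1$ & $1$\\
Limiting coverage using $\se_{\rm cv}$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

Solving the score equations exactly is not enough to make a plug-in estimator robust. With the canonical Negative Binomial link, a few participants can absorb a fixed fraction of all events. Under the conditions of Theorem \ref{thm:main}, the estimate of $\Psi_a$ is consistent if and only if $\Psi_a\le\Gamma$. This is a condition on the unknown distribution, and it does not follow from bounded covariates, outcomes or coefficients.

Our findings concern the claim of robustness to arbitrary misspecification in Appendix A of \citet{HLS}. They do not contradict the efficiency theorem of that paper. Nor do they apply to its simulations, which use the log link. That link has no pole, but it is not canonical for this family and can be biased under misspecification for that reason \citep{Bartlett}. For a count endpoint we would therefore prespecify either Poisson regression or the modified link of Theorem \ref{thm:repair}.

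The analysis has limits. It is asymptotic, and we have not assessed how large a trial must be before the effect is visible. The constant $K$ is not optimized for $q>1$. Assumption \ref{a:smooth} excludes densities that jump at the edge of their support. It also excludes taking as $S$ a score that is an exact function of the other adjustment covariates. Theorem \ref{thm:capacity} still identifies condensation in these cases, but we have not proved the bias formula for them.

\appendix

\section{Capacity of the working model}\label{app:capacity}

Throughout the appendices, ``w.h.p.'' means with probability tending to one, and $C$ denotes constants that do not depend on $n$. For $\eps>0$ we let $h_\eps(u)=h(\max(u,\eps))$, which is bounded and Lipschitz on $\R$.

\begin{proof}[Proof of Theorem \ref{thm:capacity}]
\emph{Existence.} The map $u\mapsto\ell(y,u)$ is concave and continuous into $[-\infty,0]$. Hence $L$ is concave, and it is upper semicontinuous by Fatou's lemma. It is finite at $(1,1,0)$ and equals $-\infty$ outside the closed cone
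\[
\Theta=\{\theta:u_\theta(X,A)\ge0\text{ a.s.}\}.
\]
By Assumption \ref{a:basic}, $\E[Yu_\theta(X,A)]>0$ on $\Theta\setminus\{0\}$. Compactness of the unit sphere then gives $L(\theta)\le-\E[Yu_\theta(X,A)]\le-|\theta|/C$ on $\Theta$. So a maximizer $\theta^*$ exists, and it is unique because $L$ is strictly concave where finite. Since $L(\theta^*)>-\infty$, we have $u^*:=u_{\theta^*}(X,A)>0$ almost surely. In particular $\xi_{\min}$ is finite.

\emph{Consistency.} We use Wald's argument. Let $L_n$ be the sample version of $L$, and fix a sphere centred at $\theta^*$. For each $\theta$ on it, monotone convergence gives a neighbourhood $U$ with $\E[\sup_{\theta'\in U}\ell(Y,u_{\theta'}(X,A))]<L(\theta^*)$. By a finite cover and the law of large numbers, the supremum of $L_n$ over the sphere is below $L_n(\theta^*)$ w.h.p. By concavity, $L_n$ then has a global maximizer inside the sphere. It is unique when the design has full rank, which holds w.h.p. It satisfies \eqref{eq:score} because $L_n$ is smooth on the open set where it is finite.

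\emph{The limiting mean.} Let $\theta'\in\Theta$ and $u'=u_{\theta'}(X,A)$. For $t>0$,
\[
0\ge\frac{L(\theta^*+t\theta')-L(\theta^*)}{t}=\E\Big[\frac1t\int_0^th(u^*+su')u'\,ds\Big]-\E[Yu'].
\]
Letting $t\downarrow0$ and using monotone convergence,
\begin{equation}\label{eq:kkt}
\E[\mu^*(X,A)\,u']\le\E[Yu'] .
\end{equation}
The choice $u'=1\{A=a\}$ gives $\E[\mu^*(X,a)]\le\Psi_a$. Now put $\delta_a=\alpha_a^*+\xi_{\min}\ge0$, so that $\E[\mu^*(X,a)]=\E[h(\delta_a+\xi-\xi_{\min})]\le\Gamma$. If $\delta_a=0$, this mean equals $\Gamma$. If $\delta_a>0$, then $L$ is differentiable in $\alpha_a$ at $\theta^*$ by dominated convergence, and the mean equals $\Psi_a$. In both cases it is $\min(\Psi_a,\Gamma)$.

\emph{The excess.} Take $\eps=h^{-1}(M)$. In arm $a$ we have $(\hat\mu_{ai}-M)_+=\hat\mu_{ai}-h_\eps(\hat u_{ai})$. The arm average of the first term tends to $\Psi_a$ by \eqref{eq:score}. That of the second tends to $\E[\min(\mu^*(X,a),M)]$, because $h_\eps$ is Lipschitz and $\hat\theta\pto\theta^*$. Subtracting gives \eqref{eq:escape}.
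\end{proof}

\section{Supporting lemmas and proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Supporting lemmas}

This subsection uses Assumptions \ref{a:basic} and \ref{a:smooth}, but not $\gamma_S^*\ne0$. Set
\[
\beta=\frac{1+1/\nu}{2}\in(1/\nu,1),\qquad t_n=n^{-\beta},\qquad \omega=\frac{\beta\nu-1}{4}>0 .
\]
Let $\mathcal D$ be the class of affine functions $D(s,v)=\alpha+e^\top s+\delta^\top v$ with $|e|=1$, and let $F_D(t)=P(D(X)\le t)$. Shifting $S$ by $te$ adds $t$ to $D(X)$. Also $|\sqrt{Q(B)}-\sqrt{Q'(B)}|\le H(Q,Q')$ for every event $B$, by the triangle inequality in $L^2$. Assumption \ref{a:smooth} therefore gives
\begin{equation}\label{eq:holder}
\big|\sqrt{F_D(t)}-\sqrt{F_D(t')}\big|\le\Lambda|t-t'|^{\nu/2}.
\end{equation}
In particular $F_D$ is continuous. For a constant $C_0$, let
\[
\mathcal D_n=\{D\in\mathcal D:F_D(0)\le C_0\log n/n\}.
\]
For large $n$ and all $D\in\mathcal D_n$, \eqref{eq:holder} implies
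\begin{align}
F_D(t)&\le C(\log n/n+t^\nu)\qquad(t\ge0),\label{eq:tail}\\
P(|D(X)|\le t_n)&\le2\sqrt{F_D(t_n)}\,\Lambda(2t_n)^{\nu/2}\le C\sqrt{\log n}\;n^{-1-2\omega}\le n^{-1-\omega}.\label{eq:slab}
\end{align}

\begin{lemma}\label{lem:count}
Let $I$ be a set of indices chosen independently of the covariates, with $|I|\ge n\min(\pi_0,\pi_1)/4$ w.h.p. If $C_0$ is large enough, the following hold w.h.p.
\begin{enumerate}
\item[(a)] Every $D\in\mathcal D$ with $D(X_i)\ge0$ for all $i\in I$ belongs to $\mathcal D_n$.
\item[(b)] For all $D\in\mathcal D_n$ and $t\ge0$, $\#\{i\le n:D(X_i)\le t\}\le C(\log n+nt^\nu)$.
\item[(c)] For all $D\in\mathcal D_n$ and $T>0$,
\[
\frac1n\sum_{i=1}^n\frac{1\{|D(X_i)|>t_n,\ D(X_i)\le T\}}{|D(X_i)|}\le C\Big(\frac{\log n}{nt_n}+T^{\nu-1}\Big).
\]
\item[(d)] For all $D\in\mathcal D_n$, $\#\{i\le n:|D(X_i)|\le t_n\}\le K_0$, where $K_0$ depends only on $q$ and $\nu$.
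\item[(e)] If $q=1$, the two smallest values of $(X_i)_{i\in I}$ differ by more than $t_n$, and so do the two largest.
\end{enumerate}
\end{lemma}

\begin{proof}
We use a consequence of the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem 5.1]{BBL}. For a class of sets of finite VC dimension and the empirical measure $P_N$ of $N$ independent draws, with probability tending to one every set $B$ in the class satisfies
\[
P(B)\le2P_N(B)+C\log N/N,\qquad P_N(B)\le2P(B)+C\log N/N .
\]
The first inequality, applied to the half-spaces $\{D<0\}$ and the sample $I$, gives (a). The second, together with \eqref{eq:tail}, gives (b).

For (c), there are at most $C\log n$ indices with $D(X_i)<0$, and each contributes at most $1/(nt_n)$. By (b), the indices with $2^jt_n<D(X_i)\le2^{j+1}t_n$ contribute at most
\[
C\big\{2^{-j}\log n/(nt_n)+(2^jt_n)^{\nu-1}\big\}.
\]
Summing over $j\ge0$ with $2^jt_n<T$ gives (c), since $\nu>1$.

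For (d) we use the second-sample argument of \citet{HW} and \citet{KPW}. Draw $m=\lfloor n^{1+\omega}\rfloor$ further copies of $X$. Suppose that a slab $\{|D|\le t_n\}$ with $D\in\mathcal D_n$ contains more than $K_0$ original points. By \eqref{eq:slab}, it contains no new point with conditional probability at least $(1-1/m)^m\ge1/4$. A slab is an intersection of two half-spaces, so slabs pick out at most $(n+m+1)^{2(q+1)}$ subsets of the pooled sample. Under a random permutation of that sample, a given subset with more than $K_0$ elements falls entirely in the first $n$ positions with probability at most $(n/m)^{K_0+1}$. By exchangeability, (d) therefore fails with probability at most
\[
4(n+m+1)^{2(q+1)}(n/m)^{K_0+1}.
\]
This tends to zero for $K_0=\lfloor2(q+1)(1+\omega)/\omega\rfloor$.

For (e), let $x_{(1)}$ be the smallest value. By (a), $x\mapsto x-x_{(1)}$ lies in $\mathcal D_n$ w.h.p. Given $I$ and such an $x_{(1)}$, the other values are independent draws of $X$ conditioned on $X>x_{(1)}$. By \eqref{eq:slab}, the expected number within $t_n$ of $x_{(1)}$ is at most $2n^{-\omega}$ for large $n$. The largest values are handled in the same way.
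\end{proof}

Let $E_n$ be the event that the MLE exists, is unique and has $\hat\gamma_S\ne0$. On $E_n$, define
\[
\hat D_a(x)=u_{\hat\theta}(x,a)/|\hat\gamma_S|\in\mathcal D .
\]
This function is positive at all covariate values in arm $a$. By Lemma \ref{lem:count}(a), $P(E_n,\hat D_a\notin\mathcal D_n)\to0$.

The next lemma keeps the other arm away from the pole. Because the arms share a slope, $\hat D_a$ is not independent of that arm's data. Instead we use the fact that translating an entire arm leaves $\hat D_a$ unchanged, and we average over translations in the spirit of \citet{Wegner}.

\begin{lemma}\label{lem:gap}
$P\big(E_n,\ |\hat D_a(X_i)|\le t_n\text{ for some }i\text{ with }A_i\ne a\big)\to0$.
\end{lemma}

\begin{proof}
Let $\mathbb O=(X_i,A_i,Y_i)_{i\le n}$, and let $\mathcal B$ be the set of data sets for which the event occurs. Let $\mathbb O^w$ be obtained by adding $w$ to $S_i$ for every $i$ with $A_i\neq a$. Fix $\beta'\in(1/\nu,\beta)$, put $\sigma_n=n^{-\beta'}$, and draw $w\sim\mathcal N(0,\sigma_n^2I_d)$ independently of the data. Total variation distance is at most $H$, and $H^2$ is subadditive over independent observations. Hence
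\[
|P(\mathbb O\in\mathcal B)-P(\mathbb O^w\in\mathcal B)|\le\sqrt n\,\Lambda\,\E|w|^{\nu/2}\le Cn^{(1-\beta'\nu)/2}\to0 .
\]

The likelihood of $\mathbb O$ at $\theta$ equals that of $\mathbb O^w$ at the parameter obtained by replacing $\alpha_{1-a}$ with $\alpha_{1-a}-\gamma_S^\top w$. This map is a bijection, so $E_n$, $\hat\alpha_a$ and $\hat\gamma$ are the same for the two data sets. Put $Z=\hat\gamma_S^\top w/|\hat\gamma_S|$. Then $\mathbb O^w\in\mathcal B$ exactly when $E_n$ holds and
\[
|\hat D_a(X_i)+Z|\le t_n\quad\text{for some $i$ with }A_i\ne a .
\]
Given $\mathbb O$, we have $Z\sim\mathcal N(0,\sigma_n^2)$, so the probability that $|Z|>n^{-1/\nu}$ tends to zero. When $|Z|\le n^{-1/\nu}$, only indices with $\hat D_a(X_i)\le2n^{-1/\nu}$ can satisfy the display. By Lemma \ref{lem:count}(b) there are at most $C\log n$ of these, outside an event of vanishing probability. Each satisfies the display with conditional probability at most $t_n/\sigma_n$. Thus
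\[
P(\mathbb O^w\in\mathcal B)\le Cn^{\beta'-\beta}\log n+o(1)\to0 .\qedhere
\]
\end{proof}

\subsection{Limits of the estimator and its standard errors}

For $u>0$ we have $0<h(u)\le k/u$ and $h(-u)=-k-h(u)$. Consequently, for $u\ne0$,
\begin{equation}\label{eq:trunc}
|h(u)-h_\eps(u)|\le\frac{k}{|u|}1\{u<\eps\}+\Big(k+\frac k\eps\Big)1\{u<0\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:capacity}, w.h.p.\ $E_n$ holds and $|\hat\gamma_S|\ge|\gamma_S^*|/2$. Define
\[
B_a=\{i:|\hat D_a(X_i)|\le t_n\}.
\]
By Lemma \ref{lem:gap}, w.h.p.\ $B_a$ is contained in arm $a$. By Lemma \ref{lem:count}(d), it has at most $K=K_0$ elements. If $q=1$, two elements of $B_a$ would force the two smallest or the two largest covariate values in arm $a$ to lie within $t_n$ of each other. So Lemma \ref{lem:count}(e) lets us take $K=1$.

Apply \eqref{eq:trunc}, Lemma \ref{lem:count}(b) with $t=0$, and Lemma \ref{lem:count}(c) with $T=2\eps/|\gamma^*_S|$. Since $nt_n=n^{1-\beta}$, we obtain
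\[
\frac1n\sum_{i\notin B_a}|\hat\mu_{ai}-h_\eps(\hat u_{ai})|\le C\eps^{\nu-1}+o_P(1),
\]
with $C$ independent of $\eps$. Because $h_\eps$ is Lipschitz,
\[
\frac1n\sum_{i=1}^n|h_\eps(\hat u_{ai})-\mu^*(X_i,a)|\pto\E[(\mu^*(X,a)-h(\eps))_+].
\]
The right side vanishes as $\eps\downarrow0$, since $\mu^*(X,a)$ is integrable. Therefore
\begin{equation}\label{eq:bulk}
\frac1n\sum_{i\notin B_a}|\hat\mu_{ai}-\mu^*(X_i,a)|\pto0 .
\end{equation}
Integrability also gives $\max_i\mu^*(X_i,a)=o_P(n)$, so omitting $B_a$ does not affect the limit of an average of $\mu^*(X_i,a)$. By \eqref{eq:score} and \eqref{eq:bulk},
\[
\frac1n\sum_{i\in B_a}\hat\mu_{ai}=\frac1n\sum_{i:A_i=a}Y_i-\frac1n\sum_{i\notin B_a:\,A_i=a}\hat\mu_{ai}\pto\pi_a\big(\Psi_a-\E[\mu^*(X,a)]\big)=\pi_ac_a .
\]
This proves (i). Using \eqref{eq:bulk} again, $\hat\Psi_a\pto(\Psi_a-c_a)+\pi_ac_a$, which is positive. This proves (ii).

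For (iii), $\se$ is the Euclidean norm of the vector $\sum_ar_a'(\hat\Psi_1,\hat\Psi_0)(\hat\phi_{ai}/n)_{i\le n}$. For i.i.d.\ integrable $Z_i$,
\[
\sum_i(Z_i/n)^2\le\frac{\max_i|Z_i|}{n}\cdot\frac1n\sum_i|Z_i|\pto0 .
\]
Apply this to $Y_i$ and to $\mu^*(X_i,a)$, and use \eqref{eq:bulk} with $\|\cdot\|_2\le\|\cdot\|_1$. Up to a vector of norm $o_P(1)$, we find
\[
\frac{\hat\phi_{ai}}{n}=-\frac{1-\pi_a}{\pi_a}\,\frac{\hat\mu_{ai}}{n}\,1\{i\in B_a\}.
\]
The sets $B_0$ and $B_1$ are disjoint w.h.p., so
\[
\se^2=\sum_ar_a'(\Psi_1^\infty,\Psi_0^\infty)^2\frac{(1-\pi_a)^2}{\pi_a^2}\sum_{i\in B_a}\Big(\frac{\hat\mu_{ai}}n\Big)^2+o_P(1).
\]
The inner sum consists of the squares of at most $K$ positive numbers whose total tends to $\pi_ac_a$. It therefore lies between $\pi_a^2c_a^2/K-o_P(1)$ and $\pi_a^2c_a^2+o_P(1)$, which proves (iii).

For (iv), fix a fold. The fit that omits it converges to $\theta^*$, because the consistency proof used only the law of large numbers. By Lemma \ref{lem:count}(a), applied to the training part of arm $a$, its normalized predictor $D$ lies in $\mathcal D_n$ w.h.p. Given the treatment labels and the folds, $D$ is independent of the held-out covariates. By \eqref{eq:slab}, w.h.p.\ no held-out participant has $|D(X_i)|\le t_n$. The argument for \eqref{eq:bulk} then applies to all held-out predictions, with no exceptional set. Combining the finitely many folds and arguing as for (iii) gives $\se_{\rm cv}\pto0$.
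\end{proof}

\section{Proofs for prognostic score adjustment}\label{app:score}

\subsection{The true prognostic score}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Here $\rho=h(X)$, where $X>0$ has essential infimum zero. Since $u_{\theta^*}(X,a)>0$, it follows that $\alpha_a^*\ge0$. Suppose that $c_0=c_1=0$. If $\gamma^*>1$, then $\mu^*(X,0)<h(X)$, contradicting $c_0=0$. Hence $\gamma^*\le1$.

On the interval $\{x>0:\alpha_a^*+\gamma^*x>0\}$, which contains $X$ almost surely, let $G_a(x)=h(\alpha_a^*+\gamma^*x)/h(x)$. Then
\[
(\log G_a)'(x)=\frac1{1-e^{-x}}-\frac{\gamma^*}{1-e^{-\alpha_a^*-\gamma^*x}} .
\]
This is positive if $\gamma^*\le0$. If $0<\gamma^*\le1$, we use that $t/(1-e^{-t})$ is strictly increasing to get
\[
\frac{\gamma^*}{1-e^{-\alpha_a^*-\gamma^*x}}\le\frac{\gamma^*}{1-e^{-\gamma^*x}}\le\frac1{1-e^{-x}},
\]
with equality throughout only if $(\alpha_a^*,\gamma^*)=(0,1)$. So either $G_a$ is strictly increasing or $G_a\equiv1$.

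The functions $f_0=G_0-1$ and $f_1=G_1-\lambda\circ h$ are therefore nondecreasing, and $\E[h(X)f_a(X)]=-c_a=0$. Let $X'$ and $X''$ be independent draws from the law of $X$ reweighted by $h(X)/\Psi_0$. Then
\[
\E[Xh(X)f_a(X)]=\frac{\Psi_0}{2}\,\E\big[(X'-X'')\{f_a(X')-f_a(X'')\}\big]\ge0,
\]
with equality only if $f_a(X)$ is almost surely constant, and hence zero. All terms are integrable by Assumption \ref{a:basic} and \eqref{eq:kkt}. On the other hand, \eqref{eq:kkt} with $u'=X$ says that $\sum_a\pi_a\E[Xh(X)f_a(X)]\le0$. Thus $f_1(X)=0$ almost surely. As $X$ is nondegenerate, $G_1$ cannot be strictly increasing. So $G_1\equiv1$ and $\lambda(\rho)=1$ almost surely, a contradiction.
\end{proof}

\subsection{Normal covariates}

The remaining proofs use the following identity, which is a consequence of \eqref{eq:score}:
\begin{equation}\label{eq:aug}
\hat\Psi_a=\frac1n\sum_{i=1}^n\Big[\frac{1\{A_i=a\}}{\pi_a}Y_i+\Big(1-\frac{1\{A_i=a\}}{\pi_a}\Big)\hat\mu_{ai}\Big].
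\end{equation}
They also use the fact that a class of square-integrable functions is Donsker if it is Lipschitz in a bounded Euclidean parameter with a square-integrable Lipschitz constant \citep[Example 19.7]{vdV}. For Lipschitz $f$ and bounded $\theta$, this applies to the functions
\begin{equation}\label{eq:class}
(1-1\{A=a\}/\pi_a)\,f(u_\theta(X,a)),
\end{equation}
all of which have mean zero by randomization.

\begin{proof}[Proof of Theorem \ref{thm:normal}]
By affine invariance we may take $X\sim\mathcal N(0,I_q)$, so that $b=\E[XY]$. Since $\xi_{\min}$ is finite, $\gamma^*=0$. Theorem \ref{thm:capacity} then gives $h(\alpha_a^*)=\Psi_a$, and so $0<\alpha_0^*<\alpha_1^*$. With $R_n=\sqrt{2\log n}$,
\[
\max_i|X_i|/R_n\pto1,\qquad \min_{|e|=1}\ \max_{i:A_i=0}e^\top X_i/R_n\pto1 .
\]
Both limits follow from the one-dimensional law of normal maxima by taking a finite net of directions. Since $\hat u_{0i}>0$ in arm $0$, the second limit gives $|\hat\gamma|R_n\le\alpha_0^*+o_P(1)$. The first then gives $\min_i\hat u_{1i}\ge\alpha_1^*-\alpha_0^*-o_P(1)$.

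Fix $0<\eps<\min(\alpha_0^*/2,\alpha_1^*-\alpha_0^*)$. Then w.h.p.\ $\hat\mu_{1i}=h_\eps(\hat u_{1i})$ for all $i$. Put $\Delta_i=\hat\mu_{0i}-h_\eps(\hat u_{0i})$, which is nonnegative in arm $0$, and let $\bar\Delta=n^{-1}\sum_{i:A_i=0}\Delta_i$. By \eqref{eq:aug} and the Donsker property of \eqref{eq:class} with $f=h_\eps$, we have $\hat\Psi_1-\Psi_1=O_P(n^{-1/2})$ and
\begin{equation}\label{eq:normal}
\hat\Psi_0-\Psi_0=-\frac{\pi_1}{\pi_0}\bar\Delta+\frac1n\sum_{i:A_i=1}\Delta_i+O_P(n^{-1/2}).
\end{equation}

We first determine $\bar\Delta$. As $n^{-1}\sum_iX_ih_\eps(\hat u_{A_ii})\pto\E[X\Psi_A]=0$, the last equation in \eqref{eq:score} gives
\begin{equation}\label{eq:moment}
\frac1n\sum_{i:A_i=0}\Delta_iX_i\pto b .
\end{equation}
Now $\Delta_i\ne0$ requires $-\hat\gamma^\top X_i>\hat\alpha_0-\eps$. Since $b\ne0$, such an index exists w.h.p., and so $|\hat\gamma|\ge\alpha_0^*/(3R_n)$ w.h.p. With $\hat e=\hat\gamma/|\hat\gamma|$, all such indices satisfy
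\[
\{1-\eps/\alpha_0^*-o_P(1)\}R_n\le-\hat e^\top X_i\le|X_i|\le\{1+o_P(1)\}R_n .
\]
Taking the norm of \eqref{eq:moment}, and also its inner product with $-\hat e$, yields
\begin{equation}\label{eq:mass}
|b|-o_P(1)\le R_n\bar\Delta\le\frac{|b|}{1-\eps/\alpha_0^*}+o_P(1).
\end{equation}

It remains to bound the sum over arm $1$ in \eqref{eq:normal}. W.h.p.\ every index with $\Delta_i\ne0$ has $|X_i|\ge R_n/2$. Since $P(|X|\ge R_n/2)=n^{-1/4+o(1)}$, there are $O_P(n^{4/5})$ such indices. By \eqref{eq:trunc} and the lower bound on $|\hat\gamma|$, each has $|\Delta_i|\le C\{1+R_n/|\hat D_0(X_i)|\}$, where $C$ may depend on $\eps$. By Lemma \ref{lem:gap}, w.h.p.\ none of those in arm $1$ has $|\hat D_0(X_i)|\le t_n$. Split the sum according to whether $\hat D_0(X_i)\le T=n^{-1/10}$, and use Lemma \ref{lem:count}(c) on the first part. This gives
\[
\frac1n\sum_{i:A_i=1}|\Delta_i|=O_P\Big(R_n\Big\{\frac{\log n}{nt_n}+T^{\nu-1}+\frac{n^{-1/5}}{T}\Big\}\Big)=o_P(1/R_n).
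\]
Insert this and \eqref{eq:mass} into \eqref{eq:normal}, and let $\eps\downarrow0$.
\end{proof}

\subsection{The modified link}

\begin{proof}[Proof of Theorem \ref{thm:repair}]
The function $\tilde h$ is positive, strictly decreasing and Lipschitz on $\R$. The modified equations are the score equations for $\tilde\ell(y,u)=-yu+\int_{u_0}^u\tilde h$. Its expectation $\tilde L(\theta)$ is finite, differentiable and strictly concave on $\R^{q+2}$. The integral is bounded above, and it is at most $-u^2/C$ for $u<0$. Hence $\tilde L(t\theta)\to-\infty$ as $t\to\infty$ for every $\theta\ne0$: use the quadratic bound if $\theta\notin\Theta$, and $\E[Yu_\theta(X,A)]>0$ if $\theta\in\Theta$. So $\tilde L$ has a unique maximizer $\tilde\theta^*$. Pointwise convergence of finite concave functions is locally uniform, so the sample maximizer exists w.h.p.\ and converges in probability to $\tilde\theta^*$.

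Let $\tilde\mu^*(X,a)=\tilde h(u_{\tilde\theta^*}(X,a))$. Identity \eqref{eq:aug} holds for the modified fit. The class \eqref{eq:class} with $f=\tilde h$ is Donsker and has mean zero. By asymptotic equicontinuity, we may replace $\hat\mu_{ai}$ by $\tilde\mu^*(X_i,a)$ in \eqref{eq:aug} with error $o_P(n^{-1/2})$. Thus $\hat\Psi_a$ has influence function
\[
\frac{1\{A=a\}}{\pi_a}\{Y-\tilde\mu^*(X,a)\}+\tilde\mu^*(X,a)-\Psi_a,
\]
and the delta method gives asymptotic linearity of $\hat\Psi$. The Lipschitz property gives $n^{-1}\sum_i\{\hat\mu_{ai}-\tilde\mu^*(X_i,a)\}^2\pto0$, which implies consistency of $n\,\se^2$. Under the final hypothesis, the given $\theta$ solves the modified population score equations. Then $\tilde\mu^*(X,a)=\mu(W,a)$, and the influence function above is the efficient one.
\end{proof}

\end{document}
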